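# Linear Speedup for Decentralized Merging-and-Training: Convergence on Every Graph and the Sharp Cost of Rematching

Claude

*Autonomous unpublished manuscript*

## Abstract

In the DIMAT algorithm of Saadati et al., agents permute the neurons of their neighbors' models before averaging. The existing convergence theorem needs the merging matrix to have a simple eigenvalue 1. This fails for every network with more than one parameter tensor. We remove the hypothesis. Our theorem covers every connected graph, every permutation symmetry of the losses, arbitrary initial models, and adaptive matchings that may be inconsistent around cycles. A new matching only has to fit the current weights as well as the one it replaces. We obtain the original bound plus one explicit rematching term, which vanishes under the original hypothesis. The rate $O(1/\sqrt{NK})$ follows if the gradient noise has a moment of order above two, or if matchings are revised sufficiently rarely. With bounded variance alone and revision at every step, linear speedup can fail. For consistent matchings on the complete graph with homogeneous losses, we prove a lower bound that agrees with the upper bound up to universal constants.

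## 1. Introduction

Reordering the hidden units of a neural network does not change its loss, so it is natural to align two networks before averaging them. DIMAT [1] does this along each edge of a communication graph, in alternation with local training. For $N$ agents and $K$ iterations, its main theorem [1, Theorem 2] bounds the mean squared gradient by

$$
\frac{2(f(\bar x_0)-f^*)}{\alpha K}+\frac{L\alpha\sigma^2}{N}+\frac{4L^2\alpha^2\sigma^2}{1-\rho'}+\frac{16L^2\alpha^2\kappa^2}{(1-\sqrt{\rho'})^2}. \tag{1}
$$

Here $\alpha$ is the step size, and $L,\sigma,\kappa$ measure smoothness, noise and heterogeneity. The number $\sqrt{\rho'}<1$ is assumed to bound the moduli of all but one eigenvalue of the $dN\times dN$ merging matrix [1, Assumption 3].

That assumption says that repeated merging makes all $dN$ scalar parameters equal. Neuron permutations never exchange parameters between different tensors, so it does not hold for the intended models. Without it, two difficulties arise. The subspace to which merging contracts depends on the iterates, and merging does not preserve the average model. This paper resolves both. The contributions are:

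- **A theorem without the spectral hypothesis.** Theorem 1 holds on every connected graph. For losses invariant under the permutations used, it contains (1) as a special case, up to constants. Without invariance, (1) is false (Remark 2).
- **Linear speedup with adaptive alignment.** The proof replaces the loss by a smooth surrogate whose value is exactly unchanged by small revisions of the matchings. The construction works for every permutation group, with polynomial dependence on the dimension.
- **Sharpness.** Theorem 2 shows that the rematching term has the optimal joint dependence on the step size, the number of agents, the orbit sizes, the revision period and the noise moment.

| Result | Matchings | Noise | Rate |
|---|---|---|---|
| [1] | simple eigenvalue 1 | finite variance | $\frac1{\sqrt{NK}}+\frac{N}{\gamma^2K}$ |
| Corollary 1(a) | monotone, revised every $T\ge N/\gamma^2$ steps | finite variance | $\frac1{\sqrt{NK}}+\frac{N}{\gamma^2K}$ |
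| Corollary 1(b) | monotone, revised at every step | bounded | $\frac1{\sqrt{NK}}+\frac{N^2\omega}{\gamma^2K}$ |
| Corollary 1(c) | monotone, revised at every step | finite variance | $\frac1{\sqrt{\gamma K}}$ |

**Table 1.** Orders of convergence. The gap $\gamma$ is always positive, and equals $1-\sqrt{\rho'}$ in the first row. The parameter $\omega$ is defined in (2).

## 2. Related Work

**Decentralized Learning:** Lian et al. [2] proved linear speedup for nonconvex decentralized SGD. Yu et al. [3] treated momentum, and Koloskova et al. [4] treated changing topologies. Takezawa et al. [5] recently replaced the inverse gap in the noise term by an average over the spectrum. These analyses use a fixed consensus subspace and a preserved average. We keep their division into a descent estimate and a disagreement estimate, and Theorem 1(ii) carries the refinement of [5] over to consistent adaptive matchings. Zhang et al. [6] show that a different local nonlinearity, the polarization step of Muon, can also prevent linear speedup.

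**Model Merging:** Alignment before averaging is used in matched averaging [7], optimal transport fusion [8] and Git Re-Basin [9]. Cycle consistency is enforced in [10]. Averaging modulo a group is also studied through Fréchet means in orbit spaces [11], and alignment of noisy data is known to bias template estimates [12]. Our lower bound is a dynamic form of that bias. We know of no earlier linear speedup theorem for adaptive permutations on a general graph without the hypothesis of [1].

**Tools:** The merging matrix defines a connection Laplacian [13] and is the matrix of a graph lift [14]. We bound its gap by the classical path argument [15]. The surrogate is built by infimal convolution after adding a quadratic, in the spirit of [16]. It uses the fact that pairwise fusion penalties make coordinates exactly equal, which is familiar from OSCAR and the clustered lasso [17, 18].

## 3. Methodology

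### 3.1. Preliminaries: Permutation Symmetry

Let $\mathcal S$ be a group of $d\times d$ permutation matrices. It partitions the coordinates into orbits $O$. Put

$$
m=\max_O|O|,\qquad \omega=\sum_O|O|^3\le dm^2. \tag{2}
$$

For a multilayer perceptron, $\mathcal S$ consists of the reorderings of hidden units. The weights between two hidden layers then form one orbit. A function $\psi$ is *invariant* if $\psi(Px)=\psi(x)$ for all $P\in\mathcal S$. If it is also differentiable, then $\nabla\psi(Px)=P\nabla\psi(x)$.

### 3.2. Problem Formulation

There are $N\ge2$ agents on a connected undirected graph. They minimize $f=\frac1N\sum_if^i$, where $f\ge f^*>-\infty$. At time $k$, each edge carries a *matching* $P_k^{ij}\in\mathcal S$, with $P_k^{ji}=(P_k^{ij})^\top$. We set $P_k^{ii}=I$.

The matchings are *consistent* if $P_k^{ij}=(R_k^i)^\top R_k^j$ for some $R_k^i\in\mathcal S$. This is automatic on a tree. We do not assume it unless we say so.

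### 3.3. Algorithmic Framework

Given a mixing matrix $\Pi=(\pi_{ij})$, DIMAT-SGD performs

$$
x_{k+1}^i=\sum_j\pi_{ij}P_k^{ij}x_k^j-\alpha g_k^i,\qquad g_k^i=\nabla f^i(x_k^i)+\xi_k^i. \tag{3}
$$

As in the theorem of [1], merging takes place at every step. The initial models and matchings are deterministic and arbitrary. The history $\mathcal F_k$ includes the models and matchings at time $k$.

Stack the models and stochastic gradients into $X_k,G_k\in\mathbb R^{dN}$. Then $X_{k+1}=M_kX_k-\alpha G_k$, where $M_k$ is the symmetric stochastic matrix with blocks $\pi_{ij}P_k^{ij}$. This is the merging matrix, written $\mathbf W\mathbf P_k$ in [1]. Let $Q_k$ be the orthogonal projector onto $\ker(I-M_k)$, and define

$$
D_k=\|X_k-Q_kX_k\|^2,\qquad
V_k=\langle X_k,(I-M_k)X_k\rangle=\frac12\sum_{i,j}\pi_{ij}\|x_k^i-P_k^{ij}x_k^j\|^2. \tag{4}
$$

The run has *revision period* $T$ if $Q_k=Q_{k-1}$ whenever $T\nmid k$. Every run has revision period 1. Recomputing the matchings only at multiples of $T$ gives period $T$. We write $T=\infty$ if $Q_k$ never changes.

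## 4. Main Results

Proofs are in the Supplementary Material. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

### 4.1. Assumptions

**Assumption 1.** Each $f^i$ is invariant and $L$-smooth, and $\frac1N\sum_i\|\nabla f^i(x)-\nabla f(x)\|^2\le\kappa^2$ for all $x$. Given $\mathcal F_k$, the noises $\xi_k^i$ are independent with mean zero. Writing

$$
\eta_k=\Big(\frac1N\sum_i\|\xi_k^i\|^2\Big)^{1/2},\qquad \sigma_q=\sup_k\|\eta_k\|_{L^q}\quad(2\le q\le\infty),
$$

we have $\sigma_2\le\sigma<\infty$.

**Assumption 2.** The matrix $\Pi$ is symmetric and stochastic. Its entries are positive exactly on the edges and the diagonal.

**Assumption 3 (monotone matching).** On every edge and for every $k\ge1$,

$$
\|x_k^i-P_k^{ij}x_k^j\|\le\|x_k^i-P_{k-1}^{ij}x_k^j\|.
$$

Exact weight matching satisfies Assumption 3. So does the coordinate descent of [9] when started from the previous matching. Any other rule, including activation matching, satisfies it if the agents keep the old permutation whenever the proposal fails this test. The test uses only models that they already exchange.

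Throughout, $\gamma\in(0,1]$ and $\nu\ge1$ are deterministic numbers such that every eigenvalue $\lambda\neq1$ of every $M_k$ satisfies

$$
|\lambda|\le1-\gamma,\qquad 1+\lambda\ge1/\nu. \tag{5}
$$

Such numbers always exist.

**Proposition 1.** *Let Assumption 2 hold. Let $\delta$ be the diameter of the graph, $\pi_0$ the least positive entry of $\Pi$, and $\sqrt\rho=\max_{l\ge2}|\lambda_l(\Pi)|$.*

*(a) For all matchings, (5) holds with $\gamma=\pi_0/(3N\delta m^2)$ and $\nu=\max\{1,1/(2\min_i\pi_{ii})\}$.*

*(b) For consistent matchings, it holds with $\gamma=1-\sqrt\rho$ and $\nu=\max\{1,1/(1+\lambda_N(\Pi))\}$.*

*(c) Every eigenvalue of $\Pi$ is an eigenvalue of $M_k$. The multiplicity of the eigenvalue 1 of $M_k$ is at least the number of orbits.*

By (c), the hypothesis of [1] fails as soon as there are two orbits. Part (c) also shows that permutations cannot enlarge the spectral gap.

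### 4.2. Convergence Analysis

The plain average of differently ordered networks is not a meaningful output. We therefore measure the stationarity of every agent for the global loss, together with disagreement:

$$
\mathcal E_K=\frac1{NK}\sum_{k=0}^{K-1}\mathbb E\Big[\sum_i\|\nabla f(x_k^i)\|^2+L^2D_k\Big].
$$

Set

$$
\Delta=\frac1N\sum_if(x_0^i)-f^*+\frac{\sqrt\nu\,LV_0}{\gamma N},\qquad \tau=\max\{T,1/\gamma\}.
$$

Thus initial disagreement is measured after alignment.

**Theorem 1.** *There is a universal $c>0$ with the following property. Let Assumptions 1–3 hold, and let $\frac1{LK}\le\alpha\le\frac{c\gamma}{\nu^{3/2}L}$. For every $q\in[2,\infty]$ with $\sigma_q<\infty$,*

$$
\mathcal E_K\lesssim\frac{\Delta}{\alpha K}+\frac{L\alpha\sigma^2}{N}+\frac{L^2\alpha^2\sigma^2}{\gamma}+\frac{L^2\alpha^2\kappa^2}{\gamma^2}+\mathcal R_q, \tag{6}
$$

*where, for finite $T$,*

$$
\mathcal R_q=\frac{\nu^{3/2}L\alpha(\sigma_q+\kappa)^2}{\gamma^2\tau}\,(L\alpha\tau N\omega)^{1-2/q}.
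$$

*(i) If $T=\infty$, then (6) holds with $\mathcal R_q=0$ and with $\nu$ replaced by 1. Neither Assumption 3 nor the lower limit on $\alpha$ is needed.*

*(ii) If the matchings are consistent and $\mathbb E\|\xi_k^i\|^2\le\sigma^2$ for all $i,k$, the factor $1/\gamma$ in the third term can be replaced by $\zeta=\frac1N\sum_{l\ge2}(1-\lambda_l(\Pi)^2)^{-1}$.*

**Remark 1.** Under the hypothesis of [1], every $Q_k$ projects onto the all-ones vector. Hence $T=\infty$, and we may take $\gamma=1-\sqrt{\rho'}$. Also $\sum_i\|x_k^i-\bar x_k\|^2\le D_k$, so $\frac1K\sum_k\mathbb E\|\nabla f(\bar x_k)\|^2\le2\mathcal E_K$. For the initialization $X_0=0$ used in [1], part (i) gives (1), up to the constants in the bound and in the step size.

**Remark 2.** Invariance is needed even under the hypothesis of [1]. Take $N=3$, $d=2$, uniform weights, and the coordinate swap on every edge. The eigenvalues of $M_k$ are $1,\frac23,\frac23,0,0,-\frac13$. Use exact gradients of $f^i(x)=\frac12\|x-(1,-1)\|^2$ and start at zero. Every model equals $u_k(1,-1)$, where $u_{k+1}=-(\frac13+\alpha)u_k+\alpha$. For small $\alpha$, the gradient stays bounded away from zero.

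Some condition on the matchings is needed too. Take $N=d=2$, $\pi_{12}=\frac14$ and $f^i(x)=\phi(x_1-x_2)$, with $\phi$ smooth, even and compactly supported, and $\phi'=-1$ on $[1,3]$. Start both agents at the same point with $u=x_1-x_2=1$, and use the swap exactly when $u\ge2$. A swap halves $u$ and an exact gradient step adds $2\alpha$. Hence $\|\nabla f\|^2=2$ forever, for every $\alpha\le\frac14$.

**Corollary 1.** *Let Assumptions 1–3 hold, and treat $L,\Delta,\sigma,\kappa,\nu$ as constants. Let $K$ be large enough for the step sizes below to satisfy Theorem 1.*

*(a) If $T\ge N/\gamma^2$ and $\alpha=\sqrt{N/K}$, then $\mathcal E_K=O\big(\frac1{\sqrt{NK}}+\frac N{\gamma^2K}\big)$.*

*(b) If $\sigma_q=O(1)$ for some $q>2$ and $\alpha=\sqrt{N/K}$, then for every $T$,*

$$
\mathcal E_K=O\Big(\frac1{\sqrt{NK}}+(N\omega)^{1-2/q}\Big(\frac N{\gamma^2K}\Big)^{1-1/q}\Big).
$$

*(c) If $\alpha=\sqrt{\gamma/K}$, then $\mathcal E_K=O(1/\sqrt{\gamma K})$ for every $T$.*

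Parts (a) and (b) give linear speedup. To show that their conditions are needed, consider the following class $\mathcal P$ of runs satisfying Assumptions 1–3. The mixing matrix is $\Pi=\frac1N\mathbf 1\mathbf 1^\top$, and the matchings are consistent with revision period $T$, so $\gamma=\nu=1$. The parameters satisfy $\kappa=0$, $\sigma_q\le\bar\sigma$, $\Delta\le\bar\Delta$ and $\omega\le\bar\omega$, where $\bar\omega\ge8$.

**Theorem 2.** *Let $q\in[2,\infty]$, $L\alpha T\le\frac18$ and $L\alpha K\ge4$. Then*

$$
\sup_{\mathcal P}\mathcal E_K\gtrsim\frac{\bar\Delta}{\alpha K}+\frac{L\alpha\bar\sigma^2}{N}+L^2\alpha^2\bar\sigma^2+\frac{L\alpha\bar\sigma^2}{T}\min\{1,L\alpha TN\bar\omega\}^{1-2/q}. \tag{7}
$$

*This holds already for the gradient part of $\mathcal E_K$, with quadratic losses, a common initial model, and exact weight matching at multiples of $T$. For $q=2$, the agents can have identically distributed noise. If $L\alpha\le c$, the reverse inequality holds as well.*

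**Corollary 2.** *Let $L=\bar\sigma=\bar\Delta=T=1$ and $\alpha\le\frac18$.*

*(a) If $q=2$, then $\sup_{\mathcal P}\mathcal E_K\gtrsim K^{-1/2}$, whatever the number of agents.*

*(b) Fix $q>2$ and $C_0>0$, and let $N$ be sufficiently large in terms of $C_0$. Then $\sup_{\mathcal P}\mathcal E_K\le C_0/\sqrt{NK}$ requires $K=\Omega_{q,C_0}\big(\bar\omega^2N^{5+4/(q-2)}\big)$. For a sufficiently large universal $C_0$, this order of $K$ suffices with $\alpha=\sqrt{N/K}$.*

**Remark 3.** On this class, rematching at every step has transient time of order $\bar\omega^2N^5$ even for bounded noise. Rematching every $N$ steps reduces it to $O(N^3)$ under finite variance alone, by Corollary 1(a). It also solves fewer assignment problems.

## 5. Conclusions

DIMAT-SGD with monotone matchings converges on every connected graph, with no spectral hypothesis on the permutations. Adaptive alignment costs one additional term, and that term is sharp on the class $\mathcal P$. We have not shown that its dependence on $\gamma$, $\nu$ or $\kappa$ is optimal. Other open questions are the behavior of activation matching without the acceptance test, and whether the term shrinks when every sample loss is both smooth and invariant.

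# Supplementary Material

## A. Additional Analysis

### A.1. The Merging Matrix

**Proof of Proposition 1.** (a) View $M_k$ as a weighted graph on the pairs $(i,a)$ of an agent and a coordinate. Each component lies in $\{1,\dots,N\}\times O$ for one orbit $O$, so it has at most $Nm$ vertices.

Paths of the communication graph lift to this graph. Hence every vertex of a component is within distance $\delta$ of one of its at most $m$ vertices of the form $(1,a)$. A shortest path of length $(2\delta+1)m$ would contain $m+1$ vertices at pairwise distances above $2\delta$, which is impossible. So each component has diameter at most $3\delta m$.

An eigenvalue $\lambda\ne1$ has a unit eigenvector $u$ supported on one component, with entries summing to zero. Some entry has modulus at least $(Nm)^{-1/2}$, and another has the opposite sign. Cauchy–Schwarz along a shortest path between them gives

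$$
1-\lambda=\sum_{\{v,w\}}(M_k)_{vw}(u_v-u_w)^2\ge\frac{\pi_0}{3\delta m\cdot Nm}.
$$

Gershgorin's theorem gives $\lambda\ge-1+2\min_i\pi_{ii}$, which proves the remaining claims.

(b) Conjugation by $\operatorname{diag}(R_k^i)$ turns $M_k$ into $\Pi\otimes I_d$.

(c) For each orbit $O$ and each $u\in\mathbb R^N$, we have $M_k(u\otimes\mathbf 1_O)=(\Pi u)\otimes\mathbf 1_O$. ∎

By the quadratic form in (4), a vector $Z$ lies in the range of $Q_k$ exactly when $z^i=P_k^{ij}z^j$ on every edge. Call such a vector *aligned*. Write $F(X)=\sum_if(x^i)$, $H(X)=(\nabla f^i(x^i))_i$ and $\Xi_k=(\xi_k^i)_i$.

**Lemma 1.** *Let $Z$ be aligned at time $k$.*

*(a) If $\psi$ is invariant and differentiable, then $(\nabla\psi(z^i))_i$ is aligned.*

*(b) $Q_kH(Z)=\nabla F(Z)$ and $\|H(Z)-\nabla F(Z)\|^2\le N\kappa^2$.*

*(c) $\mathbb E\|Q_k\Xi_k\|^2\le\sigma^2$.*

*Proof.* Part (a) follows from $\nabla\psi(Px)=P\nabla\psi(x)$.

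Multiplying matchings along a spanning tree gives $R_i\in\mathcal S$ such that $y^i=R_iy^1$ for every aligned $Y$. For such $Y$,

$$
\langle Y,H(Z)\rangle=\sum_i\langle y^1,\nabla f^i(z^1)\rangle=\langle Y,\nabla F(Z)\rangle.
$$

With (a), this proves the identity in (b). The squared norm in (b) equals $\sum_i\|\nabla f^i(z^1)-\nabla f(z^1)\|^2\le N\kappa^2$.

All blocks of an aligned vector have the same norm. So if $U$ is supported on one agent, then $\|Q_kU\|^2=\langle Q_kU,U\rangle\le\|Q_kU\|\|U\|/\sqrt N$. Conditional independence now gives $\mathbb E\|Q_k\Xi_k\|^2\le\frac1N\sum_i\mathbb E\|\xi_k^i\|^2\le\sigma^2$. ∎

### A.2. A Surrogate That Ignores Small Revisions

Both the upper and the lower bound use the invariant seminorm

$$
h(v)=\sum_O\ \sum_{a<b,\ a,b\in O}|v_a-v_b|.
$$

**Lemma 2.** *For each $r\ge0$ there are invariant, differentiable convex functions $\psi_1,\psi_2$ such that $\varphi=\psi_1-\psi_2$ has the following properties.*

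*(a) $\varphi$ is $3L$-smooth, and $\|\nabla\varphi-\nabla f\|\le3Lr\sqrt\omega$.*

*(b) $-L\omega r^2\le\varphi-f^*\le2(f-f^*)+L\omega r^2$.*

*(c) If $P\in\mathcal S$ and $\|Px-x\|_\infty\le r$, then $P\nabla\psi_l(x)=\nabla\psi_l(x)$ for $l=1,2$.*

*Proof.* Let $\mathbf e_a$ be the standard basis vectors, and put

$$
\mathcal U=\Big\{r\sum_O\sum_{a<b,\ a,b\in O}t_{ab}(\mathbf e_a-\mathbf e_b):\ |t_{ab}|\le1\Big\}.
$$

This set is compact, convex and invariant, and its support function is $rh$. A coordinate in $O$ of any element has modulus at most $r|O|$. So every element has norm at most $r\sqrt\omega$.

The functions $g_1=f+\frac L2\|\cdot\|^2$ and $g_2=\frac L2\|\cdot\|^2$ are convex and invariant, with smoothness constants $L_1=2L$ and $L_2=L$. Define the convex invariant functions

$$
\psi_l(x)=\min_{u\in\mathcal U}g_l(x-u).
$$

Let $u_l$ be a minimizer at $x$, and put $v_l=\nabla g_l(x-u_l)$. For every $x'$,

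$$
\psi_l(x')\le g_l(x'-u_l)\le\psi_l(x)+\langle v_l,x'-x\rangle+\tfrac{L_l}2\|x'-x\|^2.
$$

Hence $v_l$ is the only subgradient at $x$, and $\nabla\psi_l(x)=v_l$. A differentiable convex function with this upper bound at every point is $L_l$-smooth [19, Theorem 2.1.5].

(a) Smoothness follows by adding the constants. The gradient bound follows from $\nabla\varphi(x)=\nabla f(x-u_1)+L(u_2-u_1)$.

(b) Since $\|\nabla f\|^2\le2L(f-f^*)$, every $u\in\mathcal U$ satisfies

$$
|f(x-u)-f(x)|\le r\sqrt\omega\,\|\nabla f(x)\|+\tfrac12L\omega r^2\le f(x)-f^*+L\omega r^2.
$$

Comparing the two minima gives the same bound for $|\varphi(x)-f(x)|$.

(c) For $r=0$ this follows from invariance. Let $r>0$, drop the index $l$, and put $y=x-u$. Let $\bar P$ be the average of the powers of $P$. It is the orthogonal projector that averages the coordinates within each cycle $C$ of $P$. Convexity and invariance give $g(y)\ge g(\bar Py)\ge g(y)+\langle v,\bar Py-y\rangle$. Therefore

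$$
\langle v-\bar Pv,\ x-u\rangle\ge0. \tag{8}
$$

Put $\Sigma=\sum_C\sum_{a<b,\ a,b\in C}|v_a-v_b|$. Two coordinates of $C$ are at most $|C|/2$ steps apart along the cycle, so $|x_a-x_b|\le r|C|/2$. Thus

$$
\langle v-\bar Pv,x\rangle=\sum_C\frac1{|C|}\sum_{a<b,\ a,b\in C}(v_a-v_b)(x_a-x_b)\le\frac r2\Sigma.
$$

Optimality of $u$ gives $\langle v,u\rangle=rh(v)$, while $\langle\bar Pv,u\rangle\le rh(\bar Pv)$. Averaging removes all terms of $h$ within a cycle. By the triangle inequality, it does not increase the sum of the terms between two cycles of the same orbit. Hence

$$
\langle v-\bar Pv,u\rangle\ge r\big(h(v)-h(\bar Pv)\big)\ge r\Sigma.
$$

Now (8) forces $\Sigma=0$, which means $Pv=v$. ∎

From now on, $\Phi(X)=\sum_i\varphi(x^i)$.

**Lemma 3.** *Let $Q,Q'$ be the projectors of two systems of matchings $P,P'$. If $\|QX-Q'X\|\le r/2$, then $\Phi(QX)=\Phi(Q'X)$.*

*Proof.* Put $Z=QX$ and $Z'=Q'X$, and fix $l\in\{1,2\}$. On each edge, the permutation $P'^{ij}P^{ji}\in\mathcal S$ maps $z^i$ to $P'^{ij}z^j$, and

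$$
\|P'^{ij}z^j-z^i\|\le\|z^j-z'^j\|+\|z'^i-z^i\|\le r.
$$

Lemma 2(c) gives $\nabla\psi_l(z^i)=P'^{ij}P^{ji}\nabla\psi_l(z^i)=P'^{ij}\nabla\psi_l(z^j)$. So $Y=(\nabla\psi_l(z^i))_i$ is aligned for both systems, and

$$
\langle Y,Z'-Z\rangle=\langle Y,X\rangle-\langle Y,X\rangle=0.
$$

Convexity yields $\sum_i\psi_l(z'^i)\ge\sum_i\psi_l(z^i)$. Exchanging the two systems gives equality. ∎

### A.3. The Cost of Large Revisions

The change in the surrogate caused by rematching after step $k$ is

$$
J_k=\Phi(Q_{k+1}X_{k+1})-\Phi(Q_kX_{k+1}).
$$

Split $\{0,\dots,K-1\}$ into consecutive intervals of length $\ell=\lceil1/\gamma\rceil\le2/\gamma$, the last possibly shorter. For such an interval $\mathcal I=\{s,\dots,t-1\}$, set

$$
B_{\mathcal I}=V_s+2\nu\alpha^2\sum_{k\in\mathcal I}\|G_k\|^2,\qquad \theta=\gamma r^2/16.
$$

**Lemma 4.** *On every sample path,*

$$
V_{k+1}\le(1-\gamma)V_k+2\nu\alpha^2\|G_k\|^2. \tag{9}
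$$

*Moreover, $D_k\le B_{\mathcal I}/\gamma$ for $s\le k\le t$, and*

$$
\Big|\sum_{k\in\mathcal I}J_k\Big|\le\frac{9\sqrt\nu L}{\gamma}\,B_{\mathcal I}\,\mathbf 1\{B_{\mathcal I}>\theta\}. \tag{10}
$$

*Proof.* Put $V_k^+=\langle X_{k+1},(I-M_k)X_{k+1}\rangle$. Assumption 3 gives $V_{k+1}\le V_k^+$. In an eigendirection of $M_k$ with $\lambda\ne1$, convexity gives

$$
(\lambda x-\alpha g)^2\le|\lambda|x^2+\frac{\alpha^2g^2}{1-|\lambda|}.
$$

Multiply by $1-\lambda$, use $(1-\lambda)/(1-|\lambda|)\le2\nu$, and sum. This proves (9).

Let $U_k=X_{k+1}-X_k$, so that $(I-M_k)X_k=-U_k-\alpha G_k$. Expanding $V_k^+$ and using $I+M_k\succeq I/\nu$,

$$
V_k^+=V_k-\langle U_k,(I+M_k)U_k\rangle-2\alpha\langle G_k,U_k\rangle\le V_k-\frac{\|U_k\|^2}{2\nu}+2\nu\alpha^2\|G_k\|^2.
$$

Telescoping gives $\sum_{k\in\mathcal I}\|U_k\|^2\le2\nu B_{\mathcal I}$. It also bounds $V_s,\dots,V_t$ and $V_s^+,\dots,V_{t-1}^+$ by $B_{\mathcal I}$. Since $I-M_k\succeq\gamma(I-Q_k)$,

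$$
D_k\le\frac{B_{\mathcal I}}\gamma\quad(s\le k\le t),\qquad \|(I-Q_k)X_{k+1}\|^2\le\frac{B_{\mathcal I}}\gamma\quad(k\in\mathcal I). \tag{11}
$$

If $B_{\mathcal I}\le\theta$, then $\|(Q_{k+1}-Q_k)X_{k+1}\|\le2\sqrt{\theta/\gamma}=r/2$ for each $k\in\mathcal I$. Lemma 3 then gives $J_k=0$.

In general, let $\Gamma_k(X)=\Phi(Q_kX)-\Phi(X)$. By Lemma 1(a), $\nabla\Gamma_k(X)=\nabla\Phi(Q_kX)-\nabla\Phi(X)$. Since $\Gamma_k(Q_kX)=0$, we obtain

$$
\|\nabla\Gamma_k(X)\|\le3L\|(I-Q_k)X\|,\qquad|\Gamma_k(X)|\le\tfrac{3L}2\|(I-Q_k)X\|^2.
$$

We have $J_k=\Gamma_{k+1}(X_{k+1})-\Gamma_k(X_{k+1})$, and so

$$
\sum_{k\in\mathcal I}J_k=\Gamma_t(X_t)-\Gamma_s(X_s)-\sum_{k\in\mathcal I}\big(\Gamma_k(X_{k+1})-\Gamma_k(X_k)\big).
$$

By (11), $\|\nabla\Gamma_k\|\le3L\sqrt{B_{\mathcal I}/\gamma}$ on the segment from $X_k$ to $X_{k+1}$. By Cauchy–Schwarz, the right side has modulus at most

$$
\frac{3LB_{\mathcal I}}\gamma+3L\sqrt{\frac{B_{\mathcal I}}\gamma}\sqrt{2\ell\nu B_{\mathcal I}}\le\frac{9\sqrt\nu LB_{\mathcal I}}\gamma.\qquad∎
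$$

### A.4. Proof of Theorem 1

Take $c\le1/3$. Put

$$
Z_k=Q_kX_k,\qquad H_k=H(X_k),\qquad A_k=\|\nabla F(X_k)\|^2+L^2D_k,\qquad A=\sum_{k<K}\mathbb EA_k=NK\mathcal E_K.
$$

The sum $A$ is finite because the gradients grow at most linearly. Lemma 1(b) gives $\|H_k\|\le\sqrt N\kappa+\|\nabla F(X_k)\|+2L\sqrt{D_k}$. Hence

$$
\|H_k\|^2\le2N\kappa^2+10A_k,\qquad\|G_k\|^2\le2N(\eta_k+\kappa)^2+10A_k. \tag{12}
$$

Call an interval *active* if it contains some $k$ with $T\mid k+1$. On the other intervals, $Q_{k+1}=Q_k$ and $J_k=0$. The step size conditions imply $K\ge1/\gamma$. So there are at most $\min\{K/T,\lceil K/\ell\rceil\}\le2K/\tau$ active intervals. Define

$$
S=\sum_{\mathcal I\text{ active}}\mathbb E\big[B_{\mathcal I}\mathbf 1\{B_{\mathcal I}>\theta\}\big].
$$

The deterministic radius $r$ is chosen in Step 3.

**Step 1: Descent.** We have $Q_kX_{k+1}=Z_k-\alpha Q_kG_k$. Use smoothness of $\Phi$, Lemma 1(c), the inequality $3L\alpha\le1$, and $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$. They give

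$$
\mathbb E\Phi(Z_{k+1})\le\mathbb E\Big[\Phi(Z_k)-\frac\alpha2\|\nabla\Phi(Z_k)\|^2+\frac\alpha2\|\nabla\Phi(Z_k)-Q_kH_k\|^2+J_k\Big]+\frac32L\alpha^2\sigma^2.
$$

By Lemmas 1(b) and 2(a), both $Q_kH_k$ and $\nabla F(X_k)$ are within $L\sqrt{D_k}+3Lr\sqrt{N\omega}$ of $\nabla\Phi(Z_k)$.

The vector $\nabla F(Z_0)$ is aligned, hence orthogonal to $X_0-Z_0$. Therefore $F(Z_0)\le F(X_0)+LD_0/2$, where $D_0\le V_0/\gamma$. Lemma 2(b) now gives $\Phi(Z_0)-\Phi(Z_K)\le2N\Delta+2NL\omega r^2$. Summing over $k$, and using (10) and $1/\alpha\le LK$, we get

$$
A\lesssim\frac{N\Delta}\alpha+KL\alpha\sigma^2+NKL^2\omega r^2+\frac{\sqrt\nu L}{\alpha\gamma}S+L^2\sum_{k<K}\mathbb ED_k. \tag{13}
$$

**Step 2: Disagreement.** We have $\|(I-Q_k)(M_kX_k-\alpha H_k)\|\le(1-\gamma)\sqrt{D_k}+\alpha\|H_k\|$. So, for $k$ in an inactive interval,

$$
\mathbb ED_{k+1}\le(1-\gamma)\mathbb ED_k+\frac{\alpha^2}\gamma\mathbb E\|H_k\|^2+N\alpha^2\sigma^2.
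$$

Summing over a maximal run $\{s,\dots,t-1\}$ of inactive intervals gives

$$
\sum_{k=s}^{t-1}\mathbb ED_k\lesssim\frac{\mathbb ED_s}\gamma+\sum_{k=s}^{t-1}\Big(\frac{\alpha^2}{\gamma^2}\mathbb E\|H_k\|^2+\frac{N\alpha^2\sigma^2}\gamma\Big). \tag{14}
$$

Either $s=0$, or the run follows an active interval $\mathcal I$ and $D_s\le B_{\mathcal I}/\gamma$. On an active interval itself, $\sum_{k\in\mathcal I}D_k\le2B_{\mathcal I}/\gamma^2$. Also $\sum_{\mathcal I\text{ active}}\mathbb EB_{\mathcal I}\le S+2K\gamma\theta$. With (12), these facts yield

$$
\sum_{k<K}\mathbb ED_k\lesssim\frac{V_0+S+\alpha^2A}{\gamma^2}+Kr^2+NK\alpha^2\Big(\frac{\sigma^2}\gamma+\frac{\kappa^2}{\gamma^2}\Big).
$$

Insert this in (13) and use $L\alpha\le\gamma$:

$$
A\lesssim\frac{N\Delta}\alpha+KL\alpha\sigma^2+NKL^2\alpha^2\Big(\frac{\sigma^2}\gamma+\frac{\kappa^2}{\gamma^2}\Big)+NKL^2\omega r^2+\frac{\sqrt\nu L}{\alpha\gamma}S+\frac{L^2\alpha^2}{\gamma^2}A. \tag{15}
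$$

**Step 3: The tail.** For $\mathcal I=\{s,\dots,t-1\}$, let $w_{\mathcal I,k}$ equal $(1-\gamma)^{s-1-k}$ for $k<s$, equal 1 for $k\in\mathcal I$, and equal 0 otherwise. Since $(1-\gamma)^\ell\le1/e$,

$$
\sum_kw_{\mathcal I,k}\le3/\gamma,\qquad\sum_{\mathcal I}w_{\mathcal I,k}\le3,\qquad\sum_{\mathcal I}(1-\gamma)^s\le2.
$$

Unrolling (9) and applying (12) gives $B_{\mathcal I}\le B_{\mathcal I}'+B_{\mathcal I}''$, where

$$
B_{\mathcal I}'=4\nu\alpha^2N\sum_kw_{\mathcal I,k}(\eta_k+\kappa)^2,\qquad B_{\mathcal I}''=(1-\gamma)^sV_0+20\nu\alpha^2\sum_kw_{\mathcal I,k}A_k.
$$

Thus $\sum_{\mathcal I}\mathbb EB_{\mathcal I}''\le2V_0+60\nu\alpha^2A$. By Minkowski's inequality,

$$
\|B_{\mathcal I}'\|_{L^{q/2}}\le\beta:=12\nu\alpha^2N(\sigma_q+\kappa)^2/\gamma.
$$

Put $\chi=L\alpha\tau N\omega$, and choose $r$ so that $\theta=2\beta\chi^{-2/q}$. Then

$$
\mathbb E(B_{\mathcal I}'-\theta/2)_+\le\beta\chi^{1-2/q}.
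$$

For finite $q$ and $\beta>0$, this follows from $(b-a)_+\le b^{q/2}a^{1-q/2}$ for $b\ge0$, $a>0$. In the other cases the left side is zero.

Since $B_{\mathcal I}\mathbf 1\{B_{\mathcal I}>\theta\}\le2B_{\mathcal I}''+2(B_{\mathcal I}'-\theta/2)_+$, we obtain

$$
S\lesssim V_0+\nu\alpha^2A+\frac K\tau\beta\chi^{1-2/q}.
$$

The choice of $r$ also gives $NKL^2\omega r^2=\frac{32KL\beta}{\alpha\gamma\tau}\chi^{1-2/q}$. Together,

$$
NKL^2\omega r^2+\frac{\sqrt\nu L}{\alpha\gamma}S\lesssim\frac{N\Delta}\alpha+NK\mathcal R_q+\frac{\nu^{3/2}L\alpha}\gamma A.
$$

Substitute this in (15). If $c$ is small enough, the multiples of $A$ on the right total at most $A/2$. Subtracting them and dividing by $NK$ proves (6).

**Part (i).** Take $r=0$, so that $\varphi=f$. There are no active intervals and $S=0$. Steps 1 and 2 then prove the claim without Lemma 4, without $\nu$, and without the condition $1/\alpha\le LK$.

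**Part (ii).** For consistent matchings, $Q_k$ has blocks $(R_k^i)^\top R_k^j/N$ and so determines $M_k$. Hence $M_k=M$ is constant on a run of inactive intervals. Let $\Lambda$ be the pseudoinverse of $I-M^2$, and put $\tilde D_k=\langle X_k,\Lambda X_k\rangle\le D_k/\gamma$ on this run.

The diagonal blocks of $\Lambda$ are nonnegative multiples of $I_d$, with coefficients summing to $N\zeta$. Also $\Lambda-M\Lambda M=I-Q_k$ and $\|\Lambda\|\le1/\gamma$. Therefore

$$
\begin{aligned}
\mathbb E\tilde D_{k+1}&\le\mathbb E\Big[\tilde D_k-D_k+\frac{2\alpha}\gamma\sqrt{D_k}\|H_k\|+\frac{\alpha^2}\gamma\|H_k\|^2\Big]+N\alpha^2\sigma^2\zeta\\
&\le\mathbb E\Big[\tilde D_k-\frac12D_k+\frac{3\alpha^2}{\gamma^2}\|H_k\|^2\Big]+N\alpha^2\sigma^2\zeta.
\end{aligned}
$$

Summing gives (14) with $\sigma^2\zeta$ in place of $\sigma^2/\gamma$. The rest of the proof is unchanged. ∎

**Proof of Corollary 1.** In (a), $\mathcal R_2=O(\alpha/N)$. In (b) and (c), the inequality $\tau\ge1/\gamma$ gives $\mathcal R_q=O\big((\alpha/\gamma)^{2-2/q}(N\omega)^{1-2/q}\big)$, with $q=2$ in (c). This bound also dominates $\alpha^2/\gamma^2$. Substitute the step sizes in (6). ∎

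### A.5. Proof of Theorem 2

The reverse inequality is Theorem 1, applied with the exponents 2 and $q$. For (7), it suffices to obtain each term on a separate instance.

**The first three terms.** Take $d=1$. First use exact gradients of $f^i(x)=\lambda x^2/2$, with $\lambda=\min\{L/8,1/(2\alpha K)\}$ and $f(x_0)=\bar\Delta$. For $k<K$,

$$
f'(x_k)^2=2\lambda\bar\Delta(1-\alpha\lambda)^{2k}\ge\lambda\bar\Delta/2. \tag{16}
$$

This gives the first term. Next take $f^i(x)=Lx^2/2$, $x_0=0$, and independent uniform noises $\pm\bar\sigma$. For $k\ge1/(L\alpha)$,

$$
\mathbb E(x_k^i)^2\ge\alpha^2\bar\sigma^2,\qquad\mathbb E\bar x_k^2=\frac{\alpha^2\bar\sigma^2}N\sum_{j<k}(1-L\alpha)^{2j}\gtrsim\frac{\alpha\bar\sigma^2}{LN}.
$$

At least half of the indices $k<K$ satisfy $k\ge1/(L\alpha)$. This gives the second and third terms.

**The instance for the rematching term.** Put $\varepsilon=L\alpha T\le1/8$. Choose an integer $m\ge2$ with $m^3\le8/\varepsilon$, and probabilities $p_i$ with

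$$
\sum_ip_i=\mu:=\varepsilon Nm^3/8\le N.
$$

Let $\mathcal S$ consist of all permutations of $\mathbb R^m$, so that $\omega=m^3$. Take $f^i(x)=\frac L2\|x\|^2$ and $X_0=0$. With probability $p_i$, let $\xi_k^i=\pm(r/\alpha)\mathbf e_a$, with a uniform sign and a uniform coordinate. Otherwise let $\xi_k^i=0$. The noises are independent across agents and steps, and $r>0$ is a new parameter. We claim that

$$
\frac1N\sum_i\mathbb E\|\nabla f(x_k^i)\|^2\gtrsim L^2r^2m^3\qquad\text{for }k\ge1/(L\alpha). \tag{17}
$$

At multiples of $T$, let $R_k^i$ sort $x_k^i$ in increasing order, breaking ties by index. At other times, keep it fixed. By the rearrangement inequality, $P_k^{ij}=(R_k^i)^\top R_k^j$ is an exact weight matching at multiples of $T$. Write

$$
\tilde x_k^i=R_k^ix_k^i,\qquad y_k=\frac1N\sum_i\tilde x_k^i,\qquad u_k^i=y_k-L\alpha\tilde x_k^i.
$$

Then $R_k^ix_{k+1}^i=u_k^i-\alpha R_k^i\xi_k^i$. Given $\mathcal F_k$, the vector $R_k^i\xi_k^i$ has the same law as $\xi_k^i$.

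**The effect of one perturbation.** Put $h_0=\sum_{l=1}^{m-1}l(m-l)=(m^3-m)/6$. Note that $h_0\ge\max\{m-1,m^3/8\}$. If the sorted coordinates of $u$ have consecutive gaps $\delta_l$, then $h(u)=\sum_ll(m-l)\delta_l$. For a uniform sign, $\mathbb E|t\pm r|=|t|+(r-|t|)_+$. Since $4l(m-l)\le m^2$,

$$
\begin{aligned}
\mathbb Eh(u\pm r\mathbf e_a)-h(u)&=\frac2m\sum_{a<b}(r-|u_a-u_b|)_+\\
&\ge\frac2m\sum_l\frac{4l(m-l)}{m^2}(r-\delta_l)=\frac8{m^3}\big(rh_0-h(u)\big).
\end{aligned} \tag{18}
$$

**The recursion.** Sorting does not increase $\ell_1$ distances. The update therefore gives, by induction,

$$
\max_{i,j}\|\tilde x_k^i-\tilde x_k^j\|_1\le4r,
$$

because $4L\alpha r+2r\le4r$. Now $u_k^i=(1-L\alpha)y_k-L\alpha(\tilde x_k^i-y_k)$ and $h(v)\le(m-1)\|v\|_1$. With convexity of $h$, it follows that

$$
h(u_k^i)\le h(y_k)+\frac{rh_0}2,\qquad\frac1N\sum_ih(u_k^i)\ge(1-L\alpha)h(y_k).
$$

Suppose $T\mid k+1$. Since $h$ is linear on sorted vectors, $h(y_{k+1})=\frac1N\sum_ih(x_{k+1}^i)$. Apply (18) to each agent and use $\frac1N\sum_i8p_i/m^3=\varepsilon$. This gives

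$$
\mathbb E[h(y_{k+1})\mid\mathcal F_k]\ge(1-L\alpha-\varepsilon)h(y_k)+\varepsilon rh_0/2.
$$

At the other steps, $\mathbb E[y_{k+1}\mid\mathcal F_k]=(1-L\alpha)y_k$. Jensen's inequality then gives $\mathbb Eh(y_{k+1})\ge(1-L\alpha)\mathbb Eh(y_k)$. Over one period,

$$
\mathbb Eh(y_{(j+1)T})\ge(1-2\varepsilon)\mathbb Eh(y_{jT})+\varepsilon rh_0/2.
$$

If $k\ge1/(L\alpha)$, then $j=\lfloor k/T\rfloor\ge1/(2\varepsilon)$, and so

$$
\mathbb Eh(y_k)\ge(1-\varepsilon)\big(1-(1-2\varepsilon)^j\big)\frac{rh_0}4\ge\frac{rh_0}8\ge\frac{rm^3}{64}.
$$

Finally, $h(y)\le m^{3/2}\|y\|$ and $\frac1N\sum_i\|x_k^i\|^2\ge\|y_k\|^2$. This proves (17).

**The parameters.** For $q=2$, take $m=2$, $p_i=\varepsilon$ and $r^2=\alpha^2\bar\sigma^2/\varepsilon$. Every agent has variance $\bar\sigma^2$, and (17) is of order $L\alpha\bar\sigma^2/T$.

For $q>2$, take $m=\lfloor\min\{\bar\omega,8/\varepsilon\}^{1/3}\rfloor\ge2$ and $n=\lceil\mu\rceil$. Give $n$ agents the probability $p_i=\mu/n$, and give the others $p_i=0$. The number of nonzero noises at a step is at most $n$ and has mean $\mu$. Hence

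$$
\sigma_q^2\le\frac{r^2}{\alpha^2N}\,\mu^{2/q}n^{1-2/q}.
$$

Choose $r$ so that the right side equals $\bar\sigma^2$. Then

$$
L^2r^2m^3=\frac{8L\alpha\bar\sigma^2}T\Big(\frac\mu n\Big)^{1-2/q}.
$$

Since $m^3\ge\frac18\min\{\bar\omega,8/\varepsilon\}$, we have $\mu/n\ge\frac12\min\{1,\mu\}\ge\frac1{128}\min\{1,\varepsilon N\bar\omega\}$. Averaging (17) over $k$ gives the last term of (7). ∎

**Proof of Corollary 2.** If $\alpha K<4$, the instance in (16) has error at least $1/16$. This proves (a) in that case, and excludes that case in (b) for large $N$. So assume $\alpha K\ge4$.

For $q=2$, (7) gives $\sup_{\mathcal P}\mathcal E_K\gtrsim1/(\alpha K)+\alpha\ge2K^{-1/2}$.

For $q>2$, the first term of (7) forces $\alpha\gtrsim C_0^{-1}\sqrt{N/K}$. The last term then forces $\min\{1,\alpha N\bar\omega\}^{1-2/q}\lesssim C_0^2/N$. For large $N$, this means $\alpha N\bar\omega=O_{q,C_0}(N^{-q/(q-2)})$. Combining the two bounds on $\alpha$ gives the lower bound on $K$. Sufficiency follows by comparing the two terms of Corollary 1(b) with $\gamma=1$. ∎
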